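# How Many Measurements Can a Branch Save? Limits of Multi-Branch Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Branch Matching Pursuit (MBMP) spends computation in order to save measurements. We determine the rate of this exchange when the dictionary may be designed. If MBMP recovers all $K$-sparse signals from $m$ measurements with a sufficiently redundant dictionary, then the level at which $k$ atoms remain to be found has at least $ck^2/m$ branches. Hence, for $m=K^\alpha$ with $1<\alpha<2$, and polynomially many (at least $K^2$) atoms, the smallest successful tree has $K^{(2-\alpha+o(1))K}$ leaves. For mildly incoherent dictionaries we prove a stronger bound that is sharp up to a constant: $d\le\sqrt K$ branches per node require order $K^2\min\{1,(\log K)/d\}$ measurements. For these dictionaries, the first $\log K$ branches cannot lower the order $K^2$.

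## I. Introduction

Compressive sensing recovers a $K$-sparse vector $x$ of length $n$ from $m\ll n$ measurements $y=Ax$ [2]. Greedy methods, which find the support one index at a time, are attractive for their low cost. Their success in $K$ steps is guaranteed by the Exact Recovery Condition (ERC) [3], [4], which known constructions meet for all supports when $m$ is of order $K^2$, up to logarithms. Fewer measurements suffice for basis pursuit [2], or if additional greedy steps are allowed [5].

Rossi, Haimovich and Eldar [1] proposed another remedy, aimed at MIMO radar, where measurements cost antenna elements. Their MBMP algorithm keeps the depth $K$ but explores several candidates at each node. They gave two sufficient conditions, MB-ERC and MB-coherence, which weaken as branches are added. For related algorithms with $d$ candidates per step, a restricted isometry constant of order $\sqrt{d/K}$ suffices [6], [7]. This corresponds to order $(K^2/d)\log(n/K)$ Gaussian measurements.

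We ask the converse question: *how many measurements can branching save with the best possible dictionary?* The published negative results that we know concern a single branch, and either a particular random ensemble [8] or the sharpness of a sufficient condition [9]. Lower bounds of the form $K^2/d$ are known in group testing with list decoding [10], but their proofs rely on Boolean measurements.

This work gives two answers.

- (*i*) For every sufficiently redundant dictionary, we bound the number of branches at each level. This determines the exponent of the optimal tree size.
- (*ii*) For dictionaries containing $4m$ mildly incoherent atoms, we show that $K^2/d$ is not the true order. An additional factor $\min\{d,\log K\}$ is necessary, and it is also sufficient.

Both proofs first build a dense signal that misleads the algorithm, and then make it sparse. The second step combines the partial coloring lemma of Lovett and Meka [11] with repeated thinning, in the spirit of [12]. The proof of (*i*) uses an exchangeability argument for leverage scores, as in [13]. The proof of (*ii*) uses Riesz products and a density increment based on the familiar decomposition into structured, small and pseudorandom parts [14]. The matching upper bounds are standard.

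Section II states the problem and Section III recalls MBMP. Section IV presents the results and Section V concludes. Proofs are in the Appendix.

We use the following notation. The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\circ$ is the entrywise product. For a dictionary $B$ with atoms (columns) $b_h$, the projection off the span of $B_T$ is $\Pi_T^\perp$, and $\sigma_h(T)=\|\Pi_T^\perp b_h\|$. The *coherence* of a set of unit atoms is $\max_{g\ne h}|b_g^Hb_h|$.

## II. Sparse Recovery Problem

Let $A\in\mathbb F^{m\times n}$ have unit atoms. We observe $y=Ax$, where $x\in\mathbb F^n$ has exactly $K$ nonzero entries, and we seek its support $S^*$. As in [1], we assume that any $2K$ atoms are linearly independent, which is the condition for identifiability. In particular, $m\ge2K$.

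We consider one noiseless snapshot. Our lower bounds therefore apply to every guarantee that includes this case.

## III. Multi-Branch Matching Pursuit

MBMP is specified by a branch vector $\mathbf d=[d_1,\dots,d_K]$. A node at level $i$ carries a provisional support $R$ of size $i-1$ and an excluded set $\bar R\supseteq R$. Both are empty at the root. The node forms the *refined dictionary* $\bar A^R$, with atoms
$$\bar a_g^R=\Pi_R^\perp a_g/\sigma_g(R),\qquad g\notin R.$$
It then lists, in decreasing order, the $d_i$ indices $g_1,g_2,\dots\notin\bar R$ with the largest scores $|y^H\bar a^R_g|$. Its $j$-th child carries $R\cup\{g_j\}$ and $\bar R\cup\{g_1,\dots,g_j\}$.

MBMP succeeds if some leaf carries $S^*$. We say that it *recovers uniformly* if it succeeds for every $x$, under some choice of tie-breaking. We measure its cost by the number of leaves.

## IV. Recovery Limits for MBMP

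We first derive a necessary condition for uniform recovery. Theorem 1 gives its consequence for arbitrary dictionaries, and Theorem 2 its sharper consequence for incoherent ones.

### A. The MB-list condition

**Definition 1.** A dictionary $B$ satisfies *MB-list*$(k,d)$ if any $k+1$ atoms are independent and, for every $S$ with $1\le|S|\le k$ and every $y\in\operatorname{span}B_S$, fewer than $d$ indices $h\notin S$ satisfy
$$|b_h^Hy|>\max_{j\in S}|b_j^Hy|.\tag{1}$$

The condition passes to subdictionaries. Unlike MB-ERC, it only counts wrong atoms that win for the *same* signal.

**Proposition 1.** *Let $n\ge2K$ and $d_i\le K$. If MBMP recovers uniformly, then $\bar A^R$ satisfies MB-list$(K-i+1,d_i)$ for every $R$ of size $i-1$.*

*Proof.* See Appendix A. ∎

### B. Arbitrary dictionaries

**Theorem 1 (Branches needed at each level).** *Let $n\ge129m$. If MBMP recovers uniformly, then*
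$$d_i\ge c\,\frac{(K-i+1)^2}{m},\qquad i=1,\dots,K.$$

*Proof.* See Appendices B and C. ∎

**Corollary 1 (Optimal tree size).** *If $n\ge K^2$, uniform recovery requires at least $(cK^2/m)^K$ leaves. Fix $1<\alpha<2$ and $\beta\ge2$, and let $m=\lfloor K^\alpha\rfloor$ and $K^2\le n\le K^\beta$. Then the least number of leaves, over all dictionaries and branch vectors, is $K^{(2-\alpha+o(1))K}$.*

*Proof.* See Appendix F. ∎

### C. Incoherent dictionaries

Theorem 1 leaves open the possibility that $d$ branches always save a factor of $d$. The next result excludes this under a weak incoherence assumption.

**Theorem 2 (The logarithmic cost).** *Let $n\ge129m$, and suppose that some $4m$ atoms of $A$ have coherence at most $\mu<1/d_1$. If MBMP recovers uniformly, then*
$$m\ge cK^2\min\Big\{1,\ \frac1{d_1}\log\frac1{d_1\mu}\Big\}.$$

*Proof.* See Appendices B, D and E. ∎

**Corollary 2 (Optimal number of measurements).** *Fix $\beta\ge2$ and $0<\epsilon<1/4$. Let $K$ be large, $K^2\le n\le K^\beta$, and $d\le\sqrt K$. Among dictionaries of coherence at most $K^{-\epsilon}/d$, the least $m$ for which MBMP with $\mathbf d=[d,\dots,d]$ recovers uniformly is*
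$$\Theta\big(K^2\min\{1,(\log K)/d\}\big),$$
*with constants depending only on $\beta$ and $\epsilon$.*

*Proof.* See Appendix F. ∎

### D. Discussion

In the setting of Corollary 2, $o(K^2)$ measurements are attainable if and only if $d/\log K\to\infty$. Theorem 2 constrains only $4m$ atoms. It therefore also covers a highly coherent fine grid that contains an incoherent subgrid of that size.

The bounds on $d_1$ use only the first selection. They hold equally for multipath matching pursuit [6], whose first selection is the same.

MB-coherence cannot certify a subquadratic number of measurements, whatever the branch vector. At the root, it forces any $K-1$ off-diagonal moduli in a row of $G=A^HA$ to sum to less than $1$. Each row then has squared norm at most $2+n/(K-1)^2$. The Welch inequality $\|G\|_F^2\ge n^2/m$ gives $m\ge(K-1)^2/2$ whenever $n\ge4m$.

## V. Conclusions

We have determined the exponent of the smallest successful MBMP tree over all dictionaries, and the order of the optimal number of measurements over incoherent ones. The constants are not optimized, and the results concern uniform rather than typical recovery. We do not know whether the logarithm in Theorem 2 is necessary for dictionaries with no large incoherent subset.

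## VI. Appendix

For a vector $y$, we write $f_y(h)=b_h^Hy$.

### A. Proof of Proposition 1

Put $B=\bar A^R$ and $k=K-i+1$. Independence of any $k+1$ atoms follows from that of any $2K$ atoms of $A$. Suppose that $d_i$ indices satisfy (1) for some $S$ and $y$.

We first enlarge $S$ to size $k$. If $|S|<k$, choose $h\notin S$ minimizing $|f_y(h)|$, breaking ties by the largest $\sigma_h(S)$. If $h$ does not satisfy (1), add it to $S$. Otherwise every index outside $S$ satisfies (1), and there are more than $d_i$ of them. In that case replace $y$ by
$$y-\tau\operatorname{sgn}(f_y(h))\,\Pi_S^\perp b_h$$
with $\tau>0$ small. This leaves $f_y$ unchanged on $S$ and lowers $|f_y(h)|$ by $\tau\sigma_h^2(S)$. By strict Cauchy–Schwarz, it lowers each tied value by less. So we may again add $h$ to $S$, and $d_i$ indices still satisfy (1).

We may thus assume $|S|=k$. By continuity, we may also assume $y=\Pi_R^\perp A_Sx_S$ with no zero entry in $x_S$. Write $R=\{r_1,\dots,r_{i-1}\}$ and extend $x$ by $x_{r_j}=M^{i-j}$.

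Run MBMP on $Ax$ with $M$ large. At the node with support $\{r_1,\dots,r_{j-1}\}$, the unique best index is $r_j$, because no two refined atoms are parallel. All children but the first exclude $r_j$ permanently. A successful leaf must therefore descend from the node with support $R$ and excluded set $R$. By (1), all $d_i$ children of that node are wrong, a contradiction. ∎

### B. Making a misleading signal sparse

Let $B$ satisfy MB-list$(k,d)$ and let $|T|\le k$. Define the row vector $\lambda_h^T=(B_T^\dagger b_h)^H$. For $y=B_Tx$,
$$f_y(h)=\sum_{j\in T}\lambda^T_{hj}f_y(j).\tag{2}$$
Taking the inner product of $y$ with $\Pi^\perp_{T\setminus g}b_g$ gives, for $g\in T$,
$$\sigma_g^2(T\setminus g)\,x_g=f_y(g)-\sum_{j\in T\setminus g}\lambda_{gj}^{T\setminus g}f_y(j).\tag{3}$$
Call $h\notin T$ *exceptional for $T$* if $\|\lambda_h^T\|>2$.

**Lemma 1.** *At most $6d$ indices are exceptional for $T$.*

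*Proof.* Choose $y\in\operatorname{span}B_T$ whose values $f_y$ on $T$ are independent uniform signs. By (2), $f_y(h)$ has second absolute moment $\|\lambda_h^T\|^2$ and fourth absolute moment at most $3\|\lambda_h^T\|^4$. By the Paley–Zygmund inequality, an exceptional $h$ satisfies $|f_y(h)|>1$ with probability at least $3/16$. Fewer than $d$ indices can do so simultaneously. ∎

We use the following case of [11, Theorem 4], with the approximation parameter sent to zero.

**Partial coloring lemma.** *If $v_i\in\mathbb R^M$ and $t_i\ge0$ satisfy $\sum_ie^{-t_i^2/16}\le M/16$, then some $\theta\in[-1,1]^M$ has at least $M/2$ entries equal to $\pm1$ and satisfies $|\langle\theta,v_i\rangle|\le t_i\|v_i\|$ for all $i$.*

**Lemma 2.** *There is an absolute $c_0\in(0,1/2)$ with the following property. Let $|T|+d\le c_0k$, let $x$ vanish on $T$, and put $L=\sum_h\sigma_h^2(T)|x_h|$. Then some $x'$, supported on at most $k/2$ indices of $\operatorname{supp}x$, satisfies*
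$$f_{B(x'-x)}=0\ \text{ on }T,\qquad |f_{B(x'-x)}|\le CL/k\ \text{ on }\operatorname{supp}x'.$$

*Proof.* Put $\omega_h=\sigma_h^2(T)$, $U=\operatorname{supp}x$ and $N=|U|$. While $N>k/2$, we show how to remove an eighth of $U$.

*Step 1: a large subspace of harmless changes.* Put $s=\lfloor k/2000\rfloor$ and $\ell=\lfloor s/16000\rfloor$. Split $U$ uniformly at random into a set $T_0$ of size $s$, blocks $J$ of size $\ell$, and fewer than $\ell$ leftover indices. Write $T_J=T\cup T_0\cup J$.

For $u\in\mathbb F^U$, let $y_J=\Pi^\perp_{T\cup T_0}B_Ju_J$, and let $\varphi_J$ be the restriction of $f_{y_J}$ to $J$. Let $M_J$ be the $J\times J$ matrix with zero diagonal and entries $\lambda_{ji}^{T_J\setminus j}$. By (3),
$$\|(I-M_J)\varphi_J\|\le\|(\omega\circ u)_J\|.\tag{4}$$

Call row $j$ *bad* if $j$ is exceptional for $T_J\setminus j$, and let $M_J'$ be $M_J$ with its bad rows set to zero. Given the set $T_J\setminus j$, the index $j$ is uniform among at least $N/2$ indices. So it is bad with probability at most $12d/N$. Given also $j$, the set $J\setminus j$ is a uniform subset of $(T_0\cup J)\setminus j$. Hence $\mathbb E\|M_J'\|_F^2\le4\ell^2/s$.

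Let $\mathcal E\subseteq\mathbb F^U$ be defined by these linear conditions:

- $u$ vanishes outside the blocks, and $f_{Bu}=0$ on $T\cup T_0$;
- each $\varphi_J$ is annihilated by the bad rows of $M_J$, and is orthogonal to the right singular vectors of $M_J'$ with singular value above $1/2$;
- each $f_{y_J}$ vanishes at the indices exceptional for $T_J$.

The expected number of conditions is at most
$$|T|+2s+\ell+12d+16N\ell/s+6dN/\ell\le N/200,$$
provided $c_0$ is small. Fix a splitting that attains this bound.

For $u\in\mathcal E$, we have $Bu=\sum_Jy_J$, and (4) gives $\|\varphi_J\|\le2\|(\omega\circ u)_J\|$. By (2), $|f_{y_J}(h)|\le2\|\varphi_J\|$ for every $h$. Therefore
$$|f_{Bu}(h)|\le4\sqrt{N/\ell}\,\|\omega\circ u\|.\tag{5}$$

*Step 2: thinning.* At least $N/2$ indices of $U$ have $\omega_j|x_j|\le2L/N$. Put $u_j=\theta_jx_j$ on these, with $\theta_j$ real, and $u_j=0$ elsewhere. The conditions $u\in\mathcal E$ and $\sum_j\theta_j\omega_j|x_j|=0$ amount to at most $N/100+1$ real equations. Give them threshold $0$.

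By (5), the real and imaginary parts of $f_{Bu}(h)$, $h\in U$, are functionals of norm at most $8L/\sqrt{N\ell}$ on the solution space. Extend them by orthogonal projection and give them threshold $10$. The partial coloring lemma applies, since
$$N/100+1+2Ne^{-100/16}\le N/32.$$

Replacing $\theta$ by $-\theta$ if necessary, at least $N/8$ entries equal $-1$. Thus $x+u$ has at most $7N/8$ nonzero entries and the same $L$. Moreover, $|f_{Bu}|\le CL/\sqrt{Nk}$ on $U$. Repeat until $N\le k/2$. The errors form a geometric series with sum at most $CL/k$. ∎

### C. Proof of Theorem 1

The claim is trivial if $d_i>K$. Otherwise Proposition 1 gives a dictionary $B$ with $N=128m$ atoms satisfying MB-list$(k,d)$, where $k=K-i+1$ and $d=d_i$. Suppose that $k^2/(md)$ exceeds a large constant. Since $m\ge k$, so does $k/d$. We derive a contradiction.

*Step 1: a reference set.* Let $T$ be a uniformly random set of $t=\lfloor c_0k/4\rfloor$ indices. Put $\omega_h=\sigma_h^2(T\setminus h)$ for all $h$. Let $\tilde B$ have atoms $b_h/\omega_h$, and let $P$ project onto $(\ker\tilde B)^\perp$. The leverage score of $g$ is
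$$P_{gg}=\max_y\frac{|f_y(g)/\omega_g|^2}{\sum_h|f_y(h)/\omega_h|^2}.$$

For $g\in T$, delete the terms $h\in T\setminus g$ and replace every remaining $\omega_h$ by $\sigma_h^2(T\setminus g)$. The ratio can only increase. It becomes the leverage score of $g$ in a matrix determined by $T\setminus g$, whose scores sum to at most $m$. Hence a random $g\in T$ has $\mathbb EP_{gg}\le m/(N-t)$.

Call $g\in T$ *regular* if $P_{gg}\le1/32$ and $g$ is not exceptional for $T\setminus g$. By Markov's inequality and Lemma 1, we can fix $T$ with at least $t/2$ regular indices.

*Step 2: a signal with many peaks.* Include each regular index in a set $D$ independently, with probability $\pi$ chosen so that $\mathbb E|D|=32d$. Thus $\pi\le64d/t$. Let $y_0=B_Tx^0$ be such that $f_{y_0}$ consists of independent uniform signs on $D$ and vanishes on $T\setminus D$. Put
$$z^0=(\omega\circ x^0)_D,\qquad Y=\{h\notin T:|f_{y_0}(h)|>1/2\}.$$
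By (3), $\mathbb E\|z^0\|^2\le160d$. By (2) and Lemma 1, $\mathbb E|Y|\le6d+16\pi N\le Cmd/k$. We can therefore fix a choice with
$$|D|\ge16d,\qquad\|z^0\|^2\le640d,\qquad|Y|\le c_0k/2.$$
By the MB-list condition, $Z=\{h:|f_{y_0}(h)|>1\}$ has fewer than $d$ elements.

*Step 3: removing peaks from the support.* Let $V_0$ be spanned by the eigenvectors of $I-P_{DD}$ with eigenvalue at least $1/2$. For $z\in V_0$, extend $(I-P_{DD})^\dagger z$ by zeros and apply $I-P$. This gives $w(z)\in\ker\tilde B$ with
$$w(z)_D=z,\qquad\|w(z)\|^2\le2\|z\|^2.$$
The space $V=\{z\in V_0:w(z)_Z=0\}$ has codimension $\kappa\le2\operatorname{tr}P_{DD}+d\le|D|/8$ in $\mathbb F^D$.

An extreme point of $\{\theta\in[-1,1]^D:\theta\circ z^0\in V\}$ has at least $|D|-2\kappa$ entries equal to $\pm1$. By symmetry, assume that at least half of these equal $1$. Choose $D_1\subseteq D$ such that the restriction $V\to\mathbb F^{D_1}$ is bijective. Then $D_2=\{g\in D_1:\theta_g=1\}$ has size at least $|D|/2-2\kappa\ge d$.

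Put $T'=T\cup(Y\setminus Z)$, and let $U$ be the complement of $T\cup Y$. For small $\tau>0$, define $y_1=B_{T'}x^1$ by
$$f_{y_1}=f_{y_0}\ \text{ on }D_2,\qquad f_{y_1}=(1-\tau)f_{y_0}\ \text{ on }T'\setminus D_2.$$
As $\tau\to0$, $x^1\to x^0$. So for small $\tau$ we have $|f_{y_1}|\le3/4$ on $U$, and some $z\in V$ close to $\theta\circ z^0$ agrees with $\omega\circ x^1$ on $D_2$.

Put $x_h=x^1_h-w(z)_h/\omega_h$. Then $Bx=y_1$, the vector $x$ vanishes on $D_2\cup Z$, and
$$\sum_{h\in U}\sigma_h^2(T')|x_h|\le\|w(z)\|_1\le C\sqrt{md}.$$

*Step 4: conclusion.* Apply Lemma 2 to $x_U$ and $T'$, obtaining $x'$. The error $C\sqrt{md}/k$ is below $1/4$. The vector $y=y_1+B(x'-x_U)$ lies in the span of the at most $k$ atoms indexed by $(T'\setminus D_2)\cup\operatorname{supp}x'$. On these $|f_y|<1$, whereas $|f_y|=1$ on $D_2$. This contradicts MB-list$(k,d)$. ∎

### D. Matrices far from low rank

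The following lemma is the source of the logarithm in Theorem 2.

**Lemma 3.** *There are absolute constants $c,C_1$ with the following property. Let $F$ be a real $N\times N$ matrix with $\|F-L\|_F^2\ge N/4$ for every real $L$ of rank at most $N/8$. Let $1\le p_0\le d\le Ne^{-C_1p_0}$, and let $\mathcal V\subseteq\mathbb R^N$ be a subspace of dimension at most $Ne^{-C_1p_0}$. Then some real $x\perp\mathcal V$ satisfies*
$$\|x\|_1\le2,\qquad\|x\|^2\le e^{C_1p_0}/N,$$
*and $|(F^Tx)_g|\ge c\sqrt{p_0/(Nd)}$ for at least $d$ indices $g$.*

*Proof.* Fix $\alpha=2^{-9}$, $\delta=(\alpha/32)^2$ and $\tau=\alpha/300$. We then choose a large constant $b$, and finally $C_1$.

A *state* $(J,Q,r,v)$ consists of a row set $J$, a column set $Q$, and numbers $r,v$ such that
$$\|F_{J\times Q}-L\|_F^2\ge v|J||Q|\quad\text{whenever }\operatorname{rank}L\le r.$$
Its *budget* is $p=p_0/(4Nv)$. We start with all rows and columns, $r=N/8$ and $v=1/(4N)$, so that $p=p_0$.

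From a state with $p\ge1$, we either construct $x$ or make an *increment*: we pass to a state with $v$ doubled, dividing $|J|$, $|Q|$ and $r$ by at most $e^{Cp}$. The budgets halve at each increment, so the process stops. All sizes and ranks used below remain at least $Ne^{-Cp_0}$. By the choice of $C_1$, they exceed $d$ and $\dim\mathcal V$ by any required constant factor.

Within a state, matrices are restricted to $J\times Q$, and $x$ is supported on $J$. We write $\mathcal V_J$ for the restriction of $\mathcal V$ to $J$.

*Step 1: states with $p<1$.* Project the columns of $F$ off $\mathcal V_J$, obtaining vectors $\phi_g$. At least $r/2$ of them satisfy $\|\phi_g\|^2\ge v|J|$. Otherwise, removing those columns as well would contradict the definition of a state.

Take $4d$ such columns and independent uniform signs $\varepsilon_g$, and put
$$x=\frac1{\sqrt{4d|J|}}\sum_g\varepsilon_g\frac{\phi_g}{\|\phi_g\|}.$$
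By symmetry, each chosen $g$ has $\varepsilon_g(F^Tx)_g\ge\sqrt{v/(4d)}$ with probability at least $1/2$. So at least $d$ of them do with probability at least $1/3$. Also, $\|x\|^2\le4/|J|$ with probability at least $3/4$. Since $v>p_0/(4N)$, this proves the lemma in this case. From now on, $p\ge1$.

*Step 2: isolating a flat part.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $F$, and put
$$e(u)=\frac1{|J||Q|}\sum_{i>u}s_i^2,\qquad r_\ell=re^{-bp\ell}\quad(0\le\ell\le16/\delta).$$
We have $e(r)\ge v$. If some $e(r_\ell)\ge2v$, we have an increment. Otherwise $e(r_{\ell+1})-e(r_\ell)\le\delta v/16$ for some $\ell$.

Put $\rho=r_{\ell+1}$. Split the singular value decomposition as $F=F_1+F_2+\Phi$, according to $i\le\rho$, $\rho<i\le r_\ell$ and $i>r_\ell$. The entries of $\Phi$ have mean square in $[v,2v)$. Each singular value of $\Phi$ is at most every one in the middle range, so
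$$\|\Phi\|^2\le e^{-bp}v|J||Q|/\rho.\tag{6}$$

Let $\Pi$ project onto the span of $\mathcal V_J$ and the columns of $F_1$. Its rank is at most $2\rho$. Put $\Delta=(I-\Pi)F_2-\Pi\Phi$. Then
$$(I-\Pi)F=\Phi+\Delta,\qquad\|\Delta\|_F^2\le\delta v|J||Q|/4.\tag{7}$$

We record a criterion for an increment. Suppose that a rectangle $J'\times Q'$ has area at least $e^{-bp}|J||Q|$, and that on this rectangle
$$\|\Phi\|_F^2\ge32v|J'||Q'|,\qquad\|\Delta\|_F\le\|\Phi\|_F/4.\tag{8}$$
For $\operatorname{rank}L\le\rho$, the matrix $L-\Pi F$ has rank at most $3\rho$. Thus (6) gives, on the rectangle,
$$\|F-L\|_F\ge\big(\sqrt{29/32}-1/4\big)\|\Phi\|_F.$$
So $(J',Q',\rho,2v)$ is a state, and we have an increment.

*Step 3: regularity.* Let $v_j$ be the mean square of row $j$ of $\Phi$. Call the row *clean* if $v_j\ge v/4$ and row $j$ of $\Delta$ has mean square at most $\delta v_j$. By (7), the clean rows of $\Phi$ have total squared norm at least $v|J||Q|/2$.

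If fewer than $|J|/128$ rows are clean, pad them to a set $J'$ of size $\lceil|J|/128\rceil$. Then $J'\times Q$ satisfies (8). Otherwise, by Markov's inequality, there is a set $J_0$ of at least $|J|/256$ clean rows with $v_j\le512v$.

Next, suppose that some $Q'$ of size $\lceil\alpha|Q|\rceil$ carries at least half the squared norm of each of at least $e^{-30p}|J_0|$ rows of $\Phi$ in $J_0$. These rows and $Q'$ again satisfy (8). We may therefore assume:

**(R)** A set of at most $\alpha|Q|$ columns carries at least half the squared norm of fewer than $e^{-30p}|J_0|$ rows of $\Phi$ in $J_0$.

*Step 4: a Riesz product.* Put $q=128d/\alpha$, $\eta=p/q\le\alpha/128$, and $\kappa=\sqrt{\eta/(512v)}$. For $j\in J_0$, $g\in Q$ and signs $s,\varepsilon$, define
$$a_{jg}=\kappa\Phi_{jg},\qquad w(j,s;g,\varepsilon)=\frac{\max\{1,|a_{jg}|\}+s\varepsilon a_{jg}}{n_j},$$
where $n_j\in[1,2]$ is the mean of $\max\{1,|a_{jg}|\}$ over $g$. For uniform $(g,\varepsilon)$, the weight $w$ is nonnegative, has mean $1$, and has second moment at most $1+2\eta$.

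Draw $(j,s)$ uniformly from $J_0\times\{\pm1\}$. Given it, draw $q$ independent samples $(g_i,\varepsilon_i)$ with density $w(j,s;\cdot)$ relative to the uniform law. Let
$$W(j,s)=\prod_{i=1}^qw(j,s;g_i,\varepsilon_i),$$
and let $\bar W$ be its mean over $(j,s)$. The samples have joint density $\bar W$. The conditional law of $(j,s)$ given the samples is $\nu=W/(2|J_0|\bar W)$. Define
$$\tilde x_j=\nu(j,1)-\nu(j,-1),\qquad x=(I-\Pi)\tilde x,$$
with $\tilde x=0$ outside $J_0$. Then $x\perp\mathcal V$ and $\|\tilde x\|_1\le1$.

Write $\mathbb E_0$ for expectation under uniform samples. We have $\Pr(\bar W<u)\le u$ for $u>0$, and
$$\mathbb E\big[\operatorname{mean}(W^2)/\bar W\big]\le\mathbb E_0\operatorname{mean}(W^2)\le e^{2p}.$$
Hence, with probability at least $1-2u$,
$$2|J_0|\,\|\nu\|^2\le e^{2p}/u^2.\tag{9}$$
Taking $u=\tau$ gives the required bound on $\|x\|^2$.

To bound $\|x\|_1$, put $X_j=(W(j,1)-W(j,-1))/2$, so that $\tilde x=X/(|J_0|\bar W)$. Let $G_e$ and $G_o$ be the Gram matrices, under uniform $g$, of the functions $\max\{1,|a_{jg}|\}/n_j$ and $a_{jg}/n_j$, respectively. Then
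$$\mathbb E_0XX^T=\tfrac12\big[(G_e+G_o)^{\circ q}-(G_e-G_o)^{\circ q}\big]=G_o\circ M.$$
By the binomial expansion and the Schur product theorem, $M$ is positive semidefinite with diagonal at most $qe^{2p}$. It follows that $\|G_o\circ M\|\le qe^{2p}\|G_o\|$.

Since $\|G_o\|\le\kappa^2\|\Phi\|^2/|Q|$, (6) gives $\mathbb E_0\|\Pi X\|^2\le pe^{(2-b)p}|J|$. For large $b$, therefore,
$$\mathbb E\|\Pi\tilde x\|\le\mathbb E_0\|\Pi X\|/|J_0|\le\tau/\sqrt{|J|}.$$
Thus $\|x\|_1\le2$ with probability at least $1-\tau$.

*Step 5: many sampled columns correlate with $x$.* Fix $i$, and let $\nu'$ be the conditional law of $(j,s)$ given the other samples. With probability at least $1/2$, $\nu'$ satisfies (9) with $u=1/4$. Condition on such samples.

The remaining sample $(g,\varepsilon)$ has density $z=\sum_{j,s}\nu'w$. Under the uniform law, $z$ has mean $1$ and variance at most $2\eta$. Since $\nu=\nu'w/z$, (7) gives
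$$\varepsilon(F^Tx)_g=\frac{\Gamma_g+\Gamma'_g+\varepsilon\Gamma''_g}{z},\tag{10}$$
where $\Gamma''_g$ does not depend on $\varepsilon$, and
$$\Gamma_g=\kappa\sum_{j,s}\nu'(j,s)\frac{\Phi_{jg}^2}{n_j},\qquad
\Gamma'_g=\kappa\sum_{j,s}\nu'(j,s)\frac{\Phi_{jg}\Delta_{jg}}{n_j}.$$

The mean $\bar\Gamma$ of $\Gamma_g$ over $Q$ is at least $\kappa v/8$. We claim that $Q'=\{g:\Gamma_g\ge\bar\Gamma/8\}$ has more than $\alpha|Q|$ elements. Suppose not. By (R), (9) and Cauchy–Schwarz, the rows with at least half their squared norm in $Q'$ have $\nu'$-mass at most $4e^{-14p}<2^{-14}$. We then split $\bar\Gamma$ into three contributions:

- those rows contribute at most $2^{-14}\cdot512\kappa v\le\bar\Gamma/4$;
- the other rows contribute at most $\bar\Gamma/2$ within $Q'$;
- the columns outside $Q'$ contribute at most $\bar\Gamma/8$.

These sum to less than $\bar\Gamma$, which proves the claim.

Since the rows are clean, the mean of $|\Gamma'_g|$ is at most $\sqrt\delta\,\bar\Gamma$. Hence $\Gamma_g+\Gamma'_g\ge\bar\Gamma/16$ on a fraction at least $\alpha-16\sqrt\delta=\alpha/2$ of the columns. Requiring also $\varepsilon\Gamma''_g\ge0$ and $z\in[1/2,3/2]$ leaves uniform probability at least $\alpha/4-8\eta\ge\alpha/8$. The actual probability is therefore at least $\alpha/16$.

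Removing the conditioning, (10) shows that with probability at least $\alpha/32$,
$$\varepsilon_i(F^Tx)_{g_i}\ge\kappa v/192\ge c\sqrt{p_0/(Nd)}.$$
So, with probability at least $\alpha/64$, this holds for at least $\alpha q/64=2d$ values of $i$.

Finally, the expected number of pairs $i<i'$ with $g_i=g_{i'}$ is at most $q^2/|Q|\le\tau d$. With probability at least $1-\tau$, there are at most $d$ such pairs. Since $4\tau<\alpha/64$, some outcome has all the required properties. ∎

### E. Proof of Theorem 2

Put $d=d_1$ and $N=4m$, and let $B$ consist of the $N$ incoherent atoms. The Welch inequality gives $\mu^2\ge1/N$, so $N>d^2$. The claim follows if $d>c_0K/2$. Otherwise $B$ satisfies MB-list$(K,d)$ by Proposition 1.

For a small constant $c_1$, put
$$p_0=\min\{d,\ c_1\log(1/(d\mu))\}.$$
If $p_0<1$, Theorem 1 suffices. Assume $p_0\ge1$, and note that $d/N\le d\mu\le e^{-p_0/c_1}$.

Let $G=B^HB$ and $E=G-I$. The eigenvalue $-1$ of $E$ has multiplicity at least $3m$. Hence $\|E-L\|_F^2\ge2m$ whenever $\operatorname{rank}L\le m$. It follows that one of $F=\operatorname{Re}E$ and $F=\operatorname{Im}E$ satisfies the hypothesis of Lemma 3.

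Put $\Lambda=2e^{C_1p_0}$. Let $\mathcal V$ be spanned by the real and imaginary parts of the eigenvectors of $G$ with eigenvalue above $\Lambda$. Since $\operatorname{tr}G=N$, we have $\dim\mathcal V\le2N/\Lambda$. Lemma 3 gives a real $x$ and a set $D$ of $d$ indices with
$$|(Ex)_g|\ge\gamma:=c\sqrt{p_0/(Nd)}\quad(g\in D),\qquad\|Ex\|\le\Lambda\|x\|.$$

The set $Z=\{j:|(Ex)_j|+|x_j|>\gamma/2\}$ contains $D$, and
$$\|x_Z\|_1\le\frac2\gamma\sum_j|x_j|\big(|(Ex)_j|+|x_j|\big)\le\frac{4\Lambda\|x\|^2}\gamma\le e^{Cp_0}d\gamma.$$
Let $\hat x$ be $x$ with its entries in $Z$ set to zero. Each entry of $E(x-\hat x)$ has modulus at most $\mu\|x_Z\|_1$, which is at most $\gamma/8$ if $c_1$ is small. Therefore
$$|f_{B\hat x}|\ge7\gamma/8\ \text{ on }D,\qquad|f_{B\hat x}|\le5\gamma/8\ \text{ on }\operatorname{supp}\hat x.$$

Apply Lemma 2 to $\hat x$ with $T=D$ and $L\le2$. We obtain a vector with at most $K/2$ nonzero entries. Its correlations on $D$ are unchanged, and those on its support are at most $5\gamma/8+C/K$. The MB-list condition forces $\gamma/4\le C/K$, that is, $m\ge cK^2p_0/d$. ∎

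### F. Proofs of Corollaries 1 and 2

We first give the upper bound, by an argument of the type used in [6], [7]. Let $d\le K$, and suppose that
$$\|A_S^HA_S-I\|\le\delta:=\tfrac13\sqrt{d/K}\quad\text{whenever }|S|\le2K.$$
The same bound holds for Schur complements of these Gram matrices. At a node with $R\subset S^*$, put $S=S^*\setminus R$. The best correct score is at least $(1-\delta)\|x_S\|/\sqrt K$. Among any $d$ wrong atoms, the lowest score is at most $\delta\|x_S\|/\sqrt{d(1-\delta)}$, which is smaller.

So if no index of $S$ is excluded, the node has a correct child. Its first correct child again excludes no correct index that remains to be found. By induction, MBMP with $d$ branches per node recovers uniformly. Gaussian matrices with normalized columns meet the hypothesis with high probability [2, Ch. 9] when
$$m\ge C(K^2/d)\log(en/K).\tag{11}$$

*Corollary 1.* If $K^2\le n<129m$, the conclusion of Theorem 1 holds trivially after decreasing $c$. It thus holds for all $n\ge K^2$. The subtree with $\min\{d_i,K\}$ branches at level $i$ never runs out of atoms. Its number of leaves is at least
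$$\prod_{k=1}^K\frac{ck^2}m\ge\Big(\frac{cK^2}{e^2m}\Big)^K.$$
For $m=\lfloor K^\alpha\rfloor$, (11) holds with $d=O(K^{2-\alpha}\log K)$, which gives the matching exponent.

*Corollary 2.* The lower bound is Theorem 2, or is trivial if $n<129m$.

For $d\ge\log K$, take a Gaussian dictionary with $m$ of order $(K^2/d)\log K$ satisfying (11). With high probability its coherence is $O(\sqrt{(\log n)/m})=O(\sqrt d/K)$. This is below $K^{-\epsilon}/d$ for large $K$.

For $d<\log K$, use DeVore's matrices [15]. For a prime $p$ and an integer $r<p$, they have $p^2$ rows, $p^{r+1}$ unit atoms, and coherence at most $r/p$. Take $r=\lceil\beta\rceil$ and $2rK<p\le4rK$, and keep $n$ atoms. Then $m=O(K^2)$ and the coherence is below $1/(2K)$. The ERC holds for every support [3], so the path of first children already succeeds [4]. ∎

## References

[1] M. Rossi, A. M. Haimovich and Y. C. Eldar, "Multi-branch matching pursuit with applications to MIMO radar," arXiv:1312.5765, 2013.

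[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[3] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, 2004.

[4] C. Soussen, R. Gribonval, J. Idier and C. Herzet, "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," arXiv:1111.0522.

[5] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," arXiv:1005.2249.

[6] S. Kwon, J. Wang and B. Shim, "Multipath matching pursuit," arXiv:1308.4791.

[7] J. Kim, J. Wang, L. T. Nguyen and B. Shim, "Joint sparse recovery using signal space matching pursuit," arXiv:1912.12804.

[8] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, 2008.

[9] C. Herzet, C. Soussen, J. Idier and R. Gribonval, "Exact recovery conditions for sparse representations with partial support information," arXiv:1305.4008.

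[10] A. De Bonis, L. Gąsieniec and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, 2005.

[11] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," arXiv:1203.5747.

[12] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, 1990.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, "Uniform sampling for matrix approximation," *Proc. ITCS*, 2015.

[14] T. Tao, "Structure and randomness in combinatorics," *Proc. FOCS*, 2007.

[15] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, 2007.
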